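# Beamforming Duality for Weighted Sum Rate Maximization Without the Perron-Frobenius Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the single-input multiple-output (SIMO) and multiple-input single-output (MISO) duality theorem of Lai, Zheng, Lee, and Tan. The beamformers are fixed, there is one linear power constraint, and the direct gains, noise powers, and constraint coefficients are positive. The proof rests on one observation: if powers are raised without letting any user exceed a target rate, then either all targets are met or the budget runs out. Used once, it shows that the two networks have the same rate region. Used again with Jensen's inequality, under the quasi-invertibility condition, it identifies this region with a convex spectral radius constraint set. Under that condition, the same inequality shows that every Karush-Kuhn-Tucker (KKT) point is globally optimal. Hence the relaxation of multiple constraints is tight whenever the constraint formed from the KKT multipliers satisfies these assumptions. No Perron-Frobenius theory, M-matrix theory, or linear programming duality is used.

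## Index Terms

Network duality, weighted sum rate, convex relaxation, quasi-invertibility, Karush-Kuhn-Tucker conditions, Jensen's inequality.

## I. Introduction

Weighted sum rate maximization is a basic design problem in cognitive radio networks, and interference makes it nonconvex. Lai, Zheng, Lee, and Tan [1] merge the power and interference temperature constraints of a MISO network into one constraint, and reverse the links to form a virtual SIMO network. Their main result [1, Theorem 2] assumes that a certain matrix has a nonnegative quasi-inverse. It states that the SIMO problem is then equivalent to a convex problem in the rates, with the same optimal value and optimal rates as the MISO problem. From it they deduce the global optimality of KKT points and the tightness of the relaxation [1, Theorem 3 and Lemma 6].

Link reversal is a classical tool [2], [3]. The work lies in showing that nonnegative dual powers exist, which is done by a spectral radius criterion [3], linear programming duality [4], or the inversion of an M-matrix [5]. Describing the achievable region by a spectral radius is a second task. Friedland and Tan [6] use the Perron-Frobenius theorem, a Neumann series, and a determinant expansion. Quasi-inverses are applied to the sum rate problem in [7], [8], and the recent treatments [9], [10] use nonlinear Perron-Frobenius theory. The argument in [1] builds on [8]. It invokes the Perron-Frobenius and subinvariance theorems, the log-convexity of the spectral radius [11], and the gradient formula for the Perron root.

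We replace the existence theorems in both tasks by a single extremal argument, Lemma 2. We prove the duality first. The dual network then supplies the positive left eigenvector that would otherwise come from the Perron-Frobenius theorem. Our contributions are as follows:

- A self-contained proof of [1, Theorem 2] under its quasi-invertibility hypothesis. It uses only compactness, the Jensen and Hölder inequalities, and Gelfand's formula. Inactive users and zero cross gains need no separate treatment.
- Under the same hypothesis, the equality of the whole feasible rate sets. In particular, every nonnegative rate vector satisfying the spectral radius constraint is achievable, a direction left implicit in [1].
- A derivation of the global optimality of KKT points from the same inequality. The tightness of the relaxation follows when the multiplier-weighted constraint has positive coefficients and satisfies quasi-invertibility.

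What we offer is the proof, and its ingredients have precedents. Theorem 1 below is the classical network duality. Lemma 1 is the usual sum power calculation, written for unequal rates. Lemma 2 is a static version of the monotone power iteration of Yates [12]. Lemma 3 proves the cases of Kingman's theorem [11] and the Friedland-Karlin inequality [13] that we need, using Kingman's expansion of matrix powers in the Markov chain form familiar from large deviations [14]. The similarity (9) and the KKT substitution (12) are taken from [1], and related substitutions appear in [15], [16]. Merging constraints through their multipliers follows [1], [17].

Section II sets up the problems. Section III establishes the duality, and Section IV derives its consequences. Section V gives an example, and Section VI concludes. All proofs are in the Appendix.

*Notation:* Inequalities, exponentials, logarithms, quotients $\mathbf x/\mathbf y$, and products $\mathbf x\circ\mathbf y$ are entrywise. We write $\mathbf x\lneq\mathbf y$ if $\mathbf x\le\mathbf y$ and $\mathbf x\ne\mathbf y$. The all-one vector is $\mathbf 1$, expectation is $\mathbf E[\cdot]$, and $\rho(\cdot)$ is the spectral radius. Gelfand's formula states that $\rho(\mathbf M)=\lim_{k\to\infty}\|\mathbf M^k\|^{1/k}$ for every square matrix $\mathbf M$ and every norm on the space of such matrices [18, Ch. 5].

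## II. System Model and Optimization

### A. System Formulation

There are $L$ users with fixed unit-norm beamformers $\mathbf u_l$. The gain from transmitter $i$ to receiver $l$ is $G_{li}=|\mathbf h_{li}^\dagger\mathbf u_i|^2$, and $G_{ll}>0$. Let $\beta_l=1/G_{ll}$, $F_{ll}=0$, and $F_{li}=G_{li}$ for $i\ne l$. The remaining data are noise powers $\mathbf n>\mathbf 0$, constraint coefficients $\mathbf a>\mathbf 0$, a budget $\bar p>0$, and a nonzero weight vector $\mathbf w\ge\mathbf 0$.

For powers $\mathbf p\ge\mathbf 0$, the interference temperatures and rates of the primal MISO network are

$$\mathbf q=\operatorname{diag}(\boldsymbol\beta)(\mathbf F\mathbf p+\mathbf n),\qquad \mathbf r(\mathbf p)=\log(\mathbf 1+\mathbf p/\mathbf q).\tag{1}$$

The dual SIMO network transposes $\mathbf F$ and exchanges $\mathbf n$ with $\mathbf a$. For $\mathbf p'\ge\mathbf 0$,

$$\mathbf q'=\operatorname{diag}(\boldsymbol\beta)(\mathbf F^\top\mathbf p'+\mathbf a),\qquad \mathbf r'(\mathbf p')=\log(\mathbf 1+\mathbf p'/\mathbf q').\tag{2}$$

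The dual of the dual is the primal network, so the roles of the two can always be exchanged.

*Remark 1:* Our $\mathbf a$ and $\bar p$ are the $\mathbf a_\theta$ and $\bar p_\theta$ of [1]. The condition $\mathbf a>\mathbf 0$ is implicit there. If $a_l=0$, then dual user $l$ transmitting alone sees neither noise nor interference, and its rate is undefined.

### B. Problem Formulation

The power-domain problems [1, (14) and (19)] are

$$\underset{\mathbf p\ge\mathbf 0}{\text{maximize}}\ \ \mathbf w^\top\mathbf r(\mathbf p)\quad\text{subject to}\ \ \mathbf a^\top\mathbf p\le\bar p,\tag{3}$$

$$\underset{\mathbf p'\ge\mathbf 0}{\text{maximize}}\ \ \mathbf w^\top\mathbf r'(\mathbf p')\quad\text{subject to}\ \ \mathbf n^\top\mathbf p'\le\bar p.\tag{4}$$

Let $\mathcal R$ and $\mathcal R'$ be the compact sets of rate vectors attained by their feasible powers. A feasible power vector is *saturated* if it meets its budget with equality. Define

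$$\mathbf B=\operatorname{diag}(\boldsymbol\beta)\Big(\mathbf F+\frac{\mathbf n\mathbf a^\top}{\bar p}\Big),\qquad \mathbf C=\operatorname{diag}(\boldsymbol\beta)\Big(\mathbf F^\top+\frac{\mathbf a\mathbf n^\top}{\bar p}\Big).\tag{5}$$

*Definition 1 (Quasi-Invertibility):* The condition $\tilde{\mathbf B}\ge0$ means that $\tilde{\mathbf B}=(\mathbf I+\mathbf B)^{-1}\mathbf B$ exists and is entrywise nonnegative. The condition $\tilde{\mathbf C}\ge0$ is defined likewise.

The rate-domain problems [1, (15) and (23)] are

$$\underset{\mathbf r\ge\mathbf 0}{\text{maximize}}\ \ \mathbf w^\top\mathbf r\quad\text{subject to}\ \ \log\rho(\tilde{\mathbf B}\operatorname{diag}(e^{\mathbf r}))\le0,\tag{6}$$

$$\underset{\mathbf r\ge\mathbf 0}{\text{maximize}}\ \ \mathbf w^\top\mathbf r\quad\text{subject to}\ \ \log\rho(\tilde{\mathbf C}\operatorname{diag}(e^{\mathbf r}))\le0.\tag{7}$$

## III. SIMO-MISO Duality

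### A. Duality by Power Filling

The first lemma compares the budgets spent in the two networks.

**Lemma 1:** For any $\mathbf p,\mathbf p'\ge\mathbf 0$, with rates $\mathbf r=\mathbf r(\mathbf p)$ and $\mathbf r'=\mathbf r'(\mathbf p')$,

$$\mathbf a^\top\mathbf p-\mathbf n^\top\mathbf p'=\sum_{l=1}^L\frac{q_lq_l'}{\beta_l}\big(e^{r_l}-e^{r_l'}\big).\tag{8}$$

See Appendix A for the proof. The second lemma describes the only way in which a target can be missed.

**Lemma 2 (Power Filling):** If $\hat{\mathbf r}\ge\mathbf 0$ and $\hat{\mathbf r}\notin\mathcal R$, then some saturated $\mathbf p$ has $\mathbf r(\mathbf p)\lneq\hat{\mathbf r}$.

See Appendix B for the proof. By (8), one network cannot spend the whole budget and still be dominated by a feasible point of the other. This gives the duality, with no quasi-invertibility assumption.

**Theorem 1:** $\mathcal R=\mathcal R'$. Moreover, for every saturated $\mathbf p$ there is a saturated $\mathbf p'$ with the same rates.

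See Appendix C for the proof.

### B. Convex Reformulation by Jensen's Inequality

Assume $\tilde{\mathbf B}\ge0$. By (5), $\mathbf C=\operatorname{diag}(\boldsymbol\beta)\mathbf B^\top\operatorname{diag}(\boldsymbol\beta)^{-1}$. Hence $\tilde{\mathbf C}$ exists, and

$$\tilde{\mathbf C}=\operatorname{diag}(\boldsymbol\beta)\tilde{\mathbf B}^\top\operatorname{diag}(\boldsymbol\beta)^{-1}\ge0.\tag{9}$$

Thus $\tilde{\mathbf C}\operatorname{diag}(e^{\mathbf r})$ is similar, through $\operatorname{diag}(\boldsymbol\beta\circ e^{-\mathbf r})$, to the transpose of $\tilde{\mathbf B}\operatorname{diag}(e^{\mathbf r})$. So (6) and (7) have the same constraint function, which we denote by $\varphi(\mathbf r)$ for $\mathbf r\in\mathbb R^L$.

**Lemma 3:** Suppose that $\tilde{\mathbf B}\ge0$, and let $\mathbf p$ and $\mathbf p'$ be saturated with the same rate vector $\mathbf r$. Let $\boldsymbol\pi>\mathbf 0$ be the probability vector proportional to $e^{\mathbf r}\circ\mathbf q\circ\mathbf q'/\boldsymbol\beta$. Then $\varphi$ is convex on $\mathbb R^L$, and

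$$\boldsymbol\pi^\top\mathbf z\ \le\ \varphi(\mathbf r+\mathbf z)\ \le\ \max_l z_l\qquad\text{for all }\mathbf z\in\mathbb R^L.\tag{10}$$

See Appendix D for the proof. An achievable rate vector lies below the rates of a saturated power vector, and by Lemma 2 an unachievable one lies above such rates. The two bounds in (10) therefore give the main theorem.

**Theorem 2 (SIMO-MISO Duality [1, Theorem 2]):** If $\tilde{\mathbf B}\ge0$, then $\tilde{\mathbf C}\ge0$, the problems (6) and (7) are convex, and

$$\mathcal R=\mathcal R'=\{\mathbf r\ge\mathbf 0:\varphi(\mathbf r)\le0\}.$$

Consequently, (3), (4), (6), and (7) have the same optimal value and the same optimal rate vectors. Each optimal $\mathbf r^\star$ satisfies

$$\rho(\tilde{\mathbf B}\operatorname{diag}(e^{\mathbf r^\star}))=\rho(\tilde{\mathbf C}\operatorname{diag}(e^{\mathbf r^\star}))=1.$$

See Appendix E for the proof.

*Remark 2:* The argument of [1, Appendix C] multiplies a vector inequality by $(\mathbf I+\mathbf B)^{-1}=\mathbf I-\tilde{\mathbf B}$. This matrix generally has negative entries, so that step needs further justification. Our proof applies it only to equalities.

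*Remark 3:* The eigenvector formulas of [1, Lemmas 2 and 4] for these problems are by-products. In the setting of Lemma 3, equation (16) of its proof shows that $\mathbf x=\mathbf q$ and $\mathbf y=e^{\mathbf r}\circ\mathbf q'/\boldsymbol\beta$ are positive right and left eigenvectors of $\tilde{\mathbf B}\operatorname{diag}(e^{\mathbf r})$ for its spectral radius $1$. By (1) and (2), $\mathbf p=(e^{\mathbf r}-\mathbf 1)\circ\mathbf x$ and $\mathbf p'=\boldsymbol\beta\circ(\mathbf 1-e^{-\mathbf r})\circ\mathbf y$.

## IV. Tight Relaxation and Beamforming

### A. Global Optimality of KKT Points

As in [1], we write the constraint $\mathbf p\ge\mathbf 0$ as $\mathbf r(\mathbf p)\ge\mathbf 0$. A feasible $\mathbf p$ is a *KKT point* of (3) if there are $\lambda\ge0$ and $\boldsymbol\mu\ge\mathbf 0$ such that

$$\sum_l(w_l+\mu_l)\nabla r_l(\mathbf p)=\lambda\mathbf a,\qquad \boldsymbol\mu^\top\mathbf r(\mathbf p)=0,\qquad\lambda(\mathbf a^\top\mathbf p-\bar p)=0.\tag{11}$$

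When $p_l=0$, the gradient $\nabla r_l$ is a positive multiple of the $l$th unit vector. So these are the usual KKT conditions of a linearly constrained problem, and every local maximizer satisfies them.

**Theorem 3 (cf. [1, Theorem 3]):** Let $\mathbf p$ be a KKT point of (3), with rates $\mathbf r$. Then $\lambda>0$, $\mathbf p$ is saturated, and

$$p_l'=\frac{(w_l+\mu_l)\beta_l(e^{r_l}-1)}{\lambda(p_l+q_l)},\qquad l=1,\dots,L,\tag{12}$$

defines a saturated dual power vector with the same rates. It satisfies $\lambda p_lp_l'=(w_l+\mu_l)\beta_l(e^{r_l}-2+e^{-r_l})$.

If also $\tilde{\mathbf B}\ge0$, then $\mathbf p$ and $\mathbf p'$ are globally optimal for (3) and (4). Moreover, with $\kappa=\mathbf 1^\top(\mathbf w+\boldsymbol\mu)$,

$$\mathbf w^\top\hat{\mathbf r}+\boldsymbol\mu^\top\hat{\mathbf r}-\kappa\varphi(\hat{\mathbf r})\le\mathbf w^\top\mathbf r\qquad\text{for all }\hat{\mathbf r}\in\mathbb R^L.\tag{13}$$

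See Appendix F for the proof. The left side of (13) is the Lagrangian of (6) and (7), so $(\kappa,\boldsymbol\mu)$ certifies that these problems have zero duality gap.

### B. Tightness for Multiple Constraints

An interference temperature constraint is linear in $\mathbf p$ by (1). As in [1, (12)], the multiple-constrained problem with fixed beamformers can therefore be written as

$$\underset{\mathbf p\ge\mathbf 0}{\text{maximize}}\ \ \mathbf w^\top\mathbf r(\mathbf p)\quad\text{subject to}\ \ \mathbf a_j^\top\mathbf p\le\bar p_j,\quad j=1,\dots,J,\tag{14}$$

where $\mathbf a_j\ge\mathbf 0$ and $\bar p_j>0$. For a probability vector $\boldsymbol\theta$, the *$\boldsymbol\theta$-relaxation* is (3) with the data $\mathbf a_\theta=\sum_j\theta_j\mathbf a_j$ and $\bar p_\theta=\sum_j\theta_j\bar p_j$. Let $\mathbf B_\theta$ be the corresponding matrix $\mathbf B$.

**Corollary 1 (cf. [1, Section IV-B]):** Let $\mathbf p$ be a KKT point of (14). Write the multipliers of its $J$ constraints as $\lambda\boldsymbol\theta$, with $\lambda\ge0$ and $\boldsymbol\theta$ a probability vector. If $\mathbf a_\theta>\mathbf 0$ and $\tilde{\mathbf B}_\theta\ge0$, then $\mathbf p$ is globally optimal for both (14) and its $\boldsymbol\theta$-relaxation.

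See Appendix G for the proof.

### C. Transmit Beamforming

Theorem 1 does not require quasi-invertibility, so it can be used to compare different beamformers.

**Corollary 2:** Suppose that $\mathbf a$ and $\bar p$ do not depend on the beamformers. Let $\mathbf p$ be feasible for (3), and let $\mathbf p'$ be feasible for (4) with the same rates. Replace each $\mathbf u_l$ by the linear minimum mean square error beamformer

$$\frac{\mathbf R_l^{-1}\mathbf h_{ll}}{\|\mathbf R_l^{-1}\mathbf h_{ll}\|_2},\qquad \mathbf R_l=\sum_ip_i'\mathbf h_{il}\mathbf h_{il}^\dagger+a_l\mathbf I.\tag{15}$$

Then some feasible power vector of the new MISO network gives every user at least its former rate.

See Appendix H for the proof.

## V. Numerical Example

This example shows why the zero duality gap must be stated in the rate domain. Take $L=2$, $\boldsymbol\beta=\mathbf n=\mathbf a=\mathbf w=\mathbf 1$, $F_{12}=F_{21}=1/3$, and $\bar p=3$. Then

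$$\mathbf B=\frac13\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad\tilde{\mathbf B}=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\varphi(\mathbf r)=\frac{r_1+r_2}{2}-\log2.$$

By Theorem 2, the rate region is the triangle $\{\mathbf r\ge\mathbf 0: r_1+r_2\le\log4\}$, and the optimal value is $\log 4$.

The power vectors $[3.2,\,0]^\top$ and $[1.4,\,1.4]^\top$ spend exactly $\bar p$ on average. Their average sum rate is

$$\tfrac12\log\big(4.2\cdot(43/22)^2\big)>\tfrac12\log16.04>\log4.$$

For every choice of multipliers, this average is a lower bound on the Lagrange dual function of (3). So the power-domain problem has a positive duality gap, even though all its KKT points are globally optimal.

## VI. Conclusions

For fixed beamformers and one power constraint with positive coefficients, the SIMO-MISO duality follows from a budget identity and a power filling argument. Under quasi-invertibility, a matched pair of primal and dual powers defines a stationary Markov chain. Elementary bounds along this chain give the convex description of the rate region and the global optimality of KKT points. The relaxation of multiple constraints is then tight whenever the multiplier-weighted constraint satisfies the same assumptions.

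## Appendix

### A. Proof of Lemma 1

*Proof:* By (1) and (2),

$$\mathbf a^\top\mathbf p-\mathbf n^\top\mathbf p'=\mathbf p^\top(\mathbf F^\top\mathbf p'+\mathbf a)-\mathbf p'^\top(\mathbf F\mathbf p+\mathbf n)=\sum_l\frac{p_lq_l'-p_l'q_l}{\beta_l}.$$

Substitute $p_l=(e^{r_l}-1)q_l$ and $p_l'=(e^{r_l'}-1)q_l'$. ∎

### B. Proof of Lemma 2

*Proof:* The set of feasible $\mathbf p$ with $\mathbf r(\mathbf p)\le\hat{\mathbf r}$ is compact and contains $\mathbf 0$. Choose $\mathbf p$ in it to maximize $\mathbf a^\top\mathbf p$. Since $\hat{\mathbf r}\notin\mathcal R$, we have $r_l(\mathbf p)<\hat r_l$ for some $l$. Suppose that $\mathbf a^\top\mathbf p<\bar p$. A small increase of $p_l$ preserves both strict inequalities and raises no other user's rate, which contradicts the choice of $\mathbf p$. ∎

### C. Proof of Theorem 1

*Proof:* Suppose that $\mathbf p$ is feasible and $\mathbf r(\mathbf p)\notin\mathcal R'$. Lemma 2, applied to the dual network, gives a saturated $\mathbf p'$ with $\mathbf r'(\mathbf p')\lneq\mathbf r(\mathbf p)$. Then (8) yields $\mathbf a^\top\mathbf p>\mathbf n^\top\mathbf p'=\bar p$, a contradiction. Hence $\mathcal R\subseteq\mathcal R'$, and equality follows by symmetry. By (8), equal rates require equal budgets, which proves the second claim. ∎

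### D. Proof of Lemma 3

*Proof:* Saturation gives $\mathbf q=\mathbf B\mathbf p$, so $e^{\mathbf r}\circ\mathbf q=\mathbf p+\mathbf q=(\mathbf I+\mathbf B)\mathbf p$. Multiplying by $\tilde{\mathbf B}$ gives the first equation below. The same computation in the dual network, together with (9), gives the second:

$$\tilde{\mathbf B}(e^{\mathbf r}\circ\mathbf q)=\mathbf q,\qquad\tilde{\mathbf B}^\top(e^{\mathbf r}\circ\mathbf q'/\boldsymbol\beta)=\mathbf q'/\boldsymbol\beta.\tag{16}$$

For the nonnegative matrix with entries $P_{li}=\tilde B_{li}e^{r_i}q_i/q_l$, these equations say that $\mathbf P\mathbf 1=\mathbf 1$ and $\boldsymbol\pi^\top\mathbf P=\boldsymbol\pi^\top$. Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $\mathbf P$ started from $\boldsymbol\pi$. Every $X_k$ then has distribution $\boldsymbol\pi$.

The matrix $\mathbf P\operatorname{diag}(e^{\mathbf z})$ is similar to $\tilde{\mathbf B}\operatorname{diag}(e^{\mathbf r+\mathbf z})$ through $\operatorname{diag}(\mathbf q)$. Gelfand's formula with the norm $\|\mathbf M\|=\sum_{l,i}\pi_l|M_{li}|$ gives

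$$\varphi(\mathbf r+\mathbf z)=\lim_{k\to\infty}\frac1k\log\Big(\boldsymbol\pi^\top\big(\mathbf P\operatorname{diag}(e^{\mathbf z})\big)^k\mathbf 1\Big)=\lim_{k\to\infty}\frac1k\log\mathbf E\big[e^{z_{X_1}+\dots+z_{X_k}}\big].\tag{17}$$

Each term of the last sequence is at most $\max_lz_l$, is at least $\boldsymbol\pi^\top\mathbf z$ by Jensen's inequality, and is convex in $\mathbf z$ by Hölder's inequality. All three properties pass to the limit. ∎

### E. Proof of Theorem 2

*Proof:* We have $\tilde{\mathbf C}\ge0$ by (9). By Theorem 1, $\mathcal R=\mathcal R'$ and Lemma 3 applies at every saturated $\mathbf p$. In particular, $\varphi$ is convex. Let $\hat{\mathbf r}\ge\mathbf 0$.

If $\hat{\mathbf r}\in\mathcal R$, then $\hat{\mathbf r}=\mathbf r(t\mathbf p)$ for some saturated $\mathbf p$ and some $t\in[0,1]$. By (1), $\mathbf r(t\mathbf p)\le\mathbf r(\mathbf p)$. The upper bound in (10) gives $\varphi(\hat{\mathbf r})\le0$.

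If $\hat{\mathbf r}\notin\mathcal R$, take $\mathbf p$ from Lemma 2. The lower bound in (10) gives $\varphi(\hat{\mathbf r})\ge\boldsymbol\pi^\top(\hat{\mathbf r}-\mathbf r(\mathbf p))>0$.

Thus all four problems maximize $\mathbf w^\top\mathbf r$ over the same compact set. Finally, $\varphi(\mathbf r+t\mathbf 1)=\varphi(\mathbf r)+t$ and $\mathbf w^\top\mathbf 1>0$, so a point with $\varphi(\mathbf r)<0$ is not optimal. ∎

### F. Proof of Theorem 3

*Proof:* Put $\mathbf v=\mathbf w+\boldsymbol\mu\ne\mathbf 0$, $\mathbf s=\mathbf p+\mathbf q$, and

$$\xi_l=\beta_lv_l\Big(\frac1{q_l}-\frac1{s_l}\Big)=\frac{\beta_lv_lp_l}{q_ls_l}\ge0.$$

Since $r_l=\log s_l-\log q_l$, the first condition in (11) reads

$$\mathbf v/\mathbf s=\mathbf F^\top\boldsymbol\xi+\lambda\mathbf a.\tag{18}$$

Multiply by $\mathbf p^\top$. The left side becomes $\sum_l\xi_lq_l/\beta_l=\boldsymbol\xi^\top(\mathbf F\mathbf p+\mathbf n)$, so $\mathbf n^\top\boldsymbol\xi=\lambda\mathbf a^\top\mathbf p$. If $\lambda=0$, then $\boldsymbol\xi=\mathbf 0$, and (18) forces $\mathbf v=\mathbf 0$, which is false. Hence $\lambda>0$, and $\mathbf p$ is saturated by (11).

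The vector (12) is $\mathbf p'=\boldsymbol\xi/\lambda$, so it is saturated too. By (18), $q_l'=\beta_lv_l/(\lambda s_l)$. Thus $p_l'/q_l'=p_l/q_l$, and the rates agree. The formula for $\lambda p_lp_l'$ follows from (12) and $p_l/s_l=1-e^{-r_l}$.

Now let $\tilde{\mathbf B}\ge0$. The expression for $q_l'$ gives $\mathbf v=\lambda e^{\mathbf r}\circ\mathbf q\circ\mathbf q'/\boldsymbol\beta$, so $\boldsymbol\pi=\mathbf v/\kappa$ in Lemma 3. Since $\boldsymbol\mu^\top\mathbf r=0$, the lower bound in (10) with $\mathbf z=\hat{\mathbf r}-\mathbf r$ is exactly (13). For $\hat{\mathbf r}\in\mathcal R=\mathcal R'$, we have $\boldsymbol\mu^\top\hat{\mathbf r}\ge0$ and $\varphi(\hat{\mathbf r})\le0$. Hence $\mathbf w^\top\hat{\mathbf r}\le\mathbf w^\top\mathbf r$. ∎

### G. Proof of Corollary 1

*Proof:* The right side of the stationarity condition for (14) is $\sum_j\lambda\theta_j\mathbf a_j=\lambda\mathbf a_\theta$. The $J$ complementary slackness conditions sum to $\lambda(\mathbf a_\theta^\top\mathbf p-\bar p_\theta)=0$. So $\mathbf p$ satisfies (11) for the relaxation and is optimal there by Theorem 3. The feasible set of (14) contains $\mathbf p$ and lies inside that of the relaxation, so $\mathbf p$ is also optimal for (14). ∎

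### H. Proof of Corollary 2

*Proof:* With $\mathbf p'$ fixed, we have $1-e^{-r_l'}=p_l'|\mathbf h_{ll}^\dagger\mathbf u_l|^2/(\mathbf u_l^\dagger\mathbf R_l\mathbf u_l)$. This depends on no other beamformer, and (15) maximizes it by the Cauchy-Schwarz inequality. The new direct gains are positive because $\mathbf R_l$ is positive definite and $\mathbf h_{ll}\ne\mathbf 0$. Theorem 1, applied with the new beamformers, transfers the new dual rates to the MISO network. ∎
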